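# Component Splitting Comes Within O(k) Nats of the Best k-Class Latent Class Model Using n^{O(k)} Components

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A *latent class* (LC) model [20] describes $n$ categorical variables as a mixture of components, within each of which the variables are independent. It is normally fitted by the EM algorithm, which may stop at a local maximum of the likelihood.

A common remedy is to grow the mixture by splitting components that have already been fitted [25], [12], [27], [26]. Karčiauskas, Jensen and Kočka [19] proposed this for LC models (see also [18]). They argued that dependence between two variables inside a component can always be turned into a split that raises the likelihood. They also reported signs that their algorithm misses the global maximum and uses too many components. This leaves two questions. How close to the global maximum can splitting on pairwise dependence be guaranteed to come? Can another efficient method come closer if it too may use extra components?

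To our knowledge, neither has been answered. The learning algorithms of [11], [7], [14] assume that an LC model generated the data. For arbitrary data, the approximation results concern hard clustering under the Kullback–Leibler divergence and are multiplicative. They give logarithmic factors in general [6], [8], and any constant factor above 1 for a fixed number of clusters when probabilities are bounded away from zero [2]. The log-likelihood of a record is typically proportional to $n$, so they allow a loss proportional to $n$. The greedy method of Li and Barron [21] has an additive guarantee, but each step requires a global optimisation over the new component. The hardness results of [8], [24] keep the number of components fixed.

In this paper we answer both questions up to an absolute constant factor. The *gap* of a model is the amount, in nats per record, by which its log-likelihood falls below the global maximum over $k$-component models.

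- On every data set, a randomised algorithm that splits components using weighted pairwise frequency tables reaches gap $O(k)$. It uses $n^{O(k)}$ components and runs in polynomial time for fixed $k$ (Theorem 1). The bound on the gap does not depend on the number of variables, states or records. The same holds out of sample for every distribution, given $n^{O(k)}$ samples times a polynomial in the number of states (Corollary 1).
- Assume the randomised Exponential Time Hypothesis (ETH) and fix $k\ge2$. No polynomial-time learner that outputs an LC model can guarantee out-of-sample gap $(k-1)/10$ on all distributions over binary variables, however many components it uses (Theorem 2).

Our split combines principal direction partitioning [4], the spectral filtering used in robust estimation [9], and random hyperplane rounding [13], [22]. The pruning is that of [5]. Eldan [10] studies the related trade-off between the entropy of a decomposition and the covariance left in its parts. Our lower bound starts from a theorem of Harrow and Montanaro [15]. It borrows the link between product states and moments from [3], and the principle that small tensor contractions force Gaussian behaviour from [23].

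## 2 Component Splitting

### 2.1 Notation and Definitions

The variables are $X_1,\dots,X_n$, with $n\ge2$ and at most $b$ states each. The data $\mathbf D$ is a list of $N$ complete records. An LC model with $m$ components is a distribution
$$q(x)=\sum_{l=1}^m w_l\prod_{i=1}^n q_{l,i}(x_i).$$
We write $LL(q)=N^{-1}\sum_{x\in\mathbf D}\ln q(x)$, and $OPT_k$ for the maximum of $LL$ over models with $k$ components. Entropy $H$ and mutual information $I$ are in nats. For random vectors, Var and Cov denote traces of covariance matrices.

A *cell* is a nonempty sublist of $\mathbf D$. When we work in a cell $C$, $X$ is a uniformly random record of $C$. The cell defines a component with weight $|C|/N$ whose parameters are the marginals of $X$. Cutting a cell in two *splits* this component into two components whose weighted average parameters are the old ones. Unlike in [19], the new components need not be close to the old one.

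A partition $T$ of $\mathbf D$ thus defines an LC model $q_T$. We also write $T$ for the cell containing a random record. Keeping only each record's own component in the sum gives
$$-LL(q_T)\le \operatorname{cost}(T):=\sum_i H(X_i\mid T)+H(T).\tag{1}$$

A *score* in a cell is a function $\varphi(x)=\sum_i\varphi_i(x_i)$ with $E\varphi_i=0$. Its norm is given by $\|\varphi\|^2=\sum_iE\varphi_i^2$. Always $E\varphi^2\le n\|\varphi\|^2$, and $E\varphi^2=\|\varphi\|^2$ if the variables are pairwise independent. For weights $\omega(x)\ge0$, let
$$\lambda(\omega)=\max_{\|\varphi\|=1}E[\omega\varphi^2].$$
This is the top eigenvalue of a matrix of order at most $nb$, computed from the marginals and the $\omega$-weighted pairwise frequency tables.

Finally, if a class variable $Z$ is jointly distributed with the record, put
$$G(C)=\sum_i I(X_i;Z),$$
computed in $C$. This quantity is used only in the analysis.

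### 2.2 Theoretical Properties of One Split

Figure 1 shows how a cell is split. Step 2 collects directions of strong pairwise dependence and discounts the records that are already extreme in them. Step 3 cuts either across these directions or around the extreme records.

> 1. Let $\Phi$ be the empty vector of scores and $\eta=1/(2nN)$. Throughout, $\rho(x)=\sqrt{1+|\Phi(x)|^2}$ and $\omega=1/\rho$.
> 2. While $E\rho<5/4$: find a score $\varphi$ of norm 1 with $E[\omega\varphi^2]\ge\frac34\lambda(\omega)$, and append $\sqrt\eta\,\varphi$ to $\Phi$.
> 3. Do one of the following, each with probability $1/2$.
>
>    (a) Draw a standard Gaussian vector $(g_0,g)$ and cut by the sign of $g_0+\langle g,\Phi(x)\rangle$.
>
>    (b) Draw $\tau$ uniformly from $[1/4,1/2]$ and cut by whether $\omega(x)\ge\tau$.

Figure 1: Procedure *Split*

**Lemma 1** *Let the cell $C$ contain two different records, and let $Z$ have at most $k$ values. Step 2 ends after at most $5nN^2$ iterations. Let $\varepsilon$ be $\eta$ times their number, and let $Y$ be the side of the cut containing $X$. Let $A$, $J$ and $W$ be the averages, over the random choices in step 3, of*
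$$\sum_iI(X_i;Y),\qquad\sum_iI(X_i;Y\mid Z),\qquad H(Y\mid Z).$$
*Then:*

1. $A\ge1/(101\varepsilon)$.
2. $W\le J/4+6(1+1/\varepsilon)^{-1/7}$.
3. *In step 3b, the part $C'=\{\omega\ge\tau\}$ contains at least half of $C$, and $G(C')\le12k/\varepsilon$.*

So a small $\varepsilon$ means that the split gains much, and a large $\varepsilon$ means that little is left to gain in most of the cell. Part 2 says that cutting through a class of $Z$ is largely paid for by a better fit inside that class.

**Proof.** A score of norm 1 satisfies $\varphi(x)^2\le N\,E\varphi^2\le nN$ on $C$, so $\eta\varphi^2\le1/2$. One iteration raises $\rho$ by $\eta\varphi^2/(\rho+\rho_{\rm new})$, which lies between $\frac49\eta\omega\varphi^2$ and $1/4$. Hence $E\rho$ rises by at least $\eta\lambda(\omega)/3$ and never exceeds $3/2$.

It follows that $\omega\ge2/(3N)$ on $C$, and a score on one variable gives $\lambda(\omega)\ge2/(3N)$. So the loop ends. From now on $\Phi,\rho,\omega$ have their final values, and $\lambda=\lambda(\omega)$. The weights only decrease, so $\varepsilon\lambda/3\le1/2$, that is,
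$$\lambda\le 3/(2\varepsilon).\tag{2}$$
In particular $\varepsilon/\eta\le5nN^2$.

*Part 1.* Write $\Phi=\sum_i\Phi_i(X_i)$, so that $\sum_i\operatorname{Var}\Phi_i=\varepsilon$. Put $v=\Phi/\rho$. The sign $S(x)$ in step 3a satisfies $E_{g_0,g}[g\,S(x)]=\sqrt{2/\pi}\,v(x)$. For any distribution of $X$ on $C$, Pinsker's inequality and then Bessel's inequality give
$$E_{g_0,g}\,I(X_i;S)\ \ge\ \tfrac12E_{g_0,g}\operatorname{Var}E[S\mid X_i]\ \ge\ \tfrac1\pi\operatorname{Var}E[v\mid X_i].\tag{3}$$
Also $\operatorname{Cov}(v,\Phi)=\sum_i\operatorname{Cov}(E[v\mid X_i],\Phi_i)$. Step 3a has probability $1/2$, so (3) and the Cauchy–Schwarz inequality give $\operatorname{Cov}(v,\Phi)^2\le2\pi\varepsilon A$. On the other hand,
$$\operatorname{Cov}(v,\Phi)=E[\rho-1/\rho]\ge E\rho-1\ge1/4.$$
Thus $A\ge1/(32\pi\varepsilon)$.

*Part 2.* Let $w=E\operatorname{Cov}(v,\Phi\mid Z)$. We apply (3) within each class and use $E\sum_i\operatorname{Var}(\Phi_i\mid Z)\le\varepsilon$. The same argument gives $w^2\le2\pi\varepsilon J$.

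Let $X$ and $X'$ be independent draws given $Z$, and mark the values at $X'$ by primes. The vector $u=(\omega,v)$ has length 1, and $(1,\Phi)=\rho u$. Therefore
$$\langle v-v',\Phi-\Phi'\rangle=\langle u-u',\rho u-\rho'u'\rangle=\tfrac12(\rho+\rho')|u-u'|^2\ge|u-u'|^2.$$
Taking expectations, $E|u-u'|^2\le2w$.

Step 3a separates two records with probability equal to the angle between $u$ and $u'$ divided by $\pi$, which is at most $|u-u'|/2$. Step 3b separates them with probability at most $4|u-u'|$. So $\Pr(Y\ne Y')\le\frac94\sqrt{2w}$. A coin with bias $p$ has entropy at most $\sqrt{2p(1-p)}$. By Jensen's inequality,
$$W\le\Pr(Y\ne Y')^{1/2}\le3(\varepsilon J)^{1/8}\le\max\{J/4,\ 5\varepsilon^{1/7}\}.$$
Since also $W\le\ln2$, we have $W\le J/4+5\min(1,\varepsilon)^{1/7}$, which implies part 2.

*Part 3.* Markov's inequality gives $\Pr(\rho>2)\le E\rho-1\le1/2$. So $\Pr(C')\ge1/2$.

Let $\mu_i$ be the marginals of $C$. Let $Q_z$ be the distribution of $X$ given $C'$ and $Z=z$, with marginals $Q_{z,i}$. The indicator of $C'$ is at most $4\omega$, so
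$$\sum_i KL(Q_{z,i}\|\mu_i)\le\sum_i\chi^2(Q_{z,i}\|\mu_i)=\max_{\|\varphi\|=1}(E_{Q_z}\varphi)^2\le\frac{4\lambda}{\Pr(C',Z=z)}.$$
Mutual information is at most the average divergence of the conditional distributions from any fixed distribution. Averaging over $z$ gives $G(C')\le4k\lambda/\Pr(C')\le8k\lambda$. Now apply (2). ■

### 2.3 An Algorithm for Learning LC Models

The algorithm *SplitTree* is given in Figure 2. A *pruning* of a tree of cells is a partition of its root into nodes of the tree. The cost (1) is a sum over cells, so the cheapest pruning is found in one bottom-up pass. Running EM from the output cannot lower its likelihood.

> 1. Repeat $\l(1+n\ln b)\ln(1/\delta)$ times, rounded up:
>
>    (a) Starting from the cell $\mathbf D$, apply *Split* recursively to depth $r$. Discard empty parts, and do not split a cell of identical records.
>
>    (b) Find the pruning of least cost.
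> 2. Return $q_T$, where $T$ is the cheapest partition found.

Figure 2: Algorithm *SplitTree*, with depth $r$ and failure probability $\delta\le1/2$

**Theorem 1** *There are absolute constants $C_0,c>0$ with the following property. On every data set, SplitTree uses $2^r\operatorname{poly}(N,n,b)\ln(1/\delta)$ arithmetic operations and returns an LC model $q$ with at most $2^r$ components. With probability at least $1-\delta$, for all $k\ge2$ simultaneously,*
$$LL(q)\ \ge\ OPT_k-C_0k-n(\ln k)\,e^{-cr/k}.$$
*In particular, $r=\lceil(k/c)\ln n\rceil$ gives gap $O(k)$ with $n^{O(k)}$ components.*

**Proof.** Fix $k$ and an optimal $k$-component model $p$. Given the record $X$, draw $Z$ from the posterior distribution of the class under $p$. Then
$$-OPT_k=E[-\ln p(X,Z)]-H(Z\mid X)\ \ge\ \sum_iH(X_i\mid Z).\tag{4}$$

For a cell $C$ and the random tree of depth $t$ grown from it, define
$$V_t(C)=\min_T\Big\{\sum_iH(X_i\mid T)+H(T\mid Z)\Big\}-\sum_iH(X_i\mid Z),$$
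where $T$ ranges over prunings and entropies are computed in $C$. Since $H(T)\le H(T\mid Z)+\ln k$, the pruning found in step 1b has
$$\operatorname{cost}(T)\le-OPT_k+V_r(\mathbf D)+\ln k.\tag{5}$$

Write $G=G(C)$, and note that $G\le n\ln k$. Leaving $C$ whole shows that $V_t(C)\le G$. If instead $C$ is split, let $C_Y$ be the part containing $X$, and let $G'=G(C_Y)$. The chain rule gives, in the notation of Lemma 1,
$$EG'=G-A+J,\qquad EV_{t+1}(C)\le EV_t(C_Y)+W-J.\tag{6}$$

Put $\alpha=1/7$, $c=10^{-4}$ and $K=C_1k$, where $C_1\ge48$ is a large absolute constant. For $x\ge0$ define the concave increasing functions
$$\Psi(x)=K\big(2-(1+x/K)^{-\alpha}\big),\qquad F_t(x)=\Psi(x)+a_t\sqrt x,$$
where $a_t=\sqrt{n\ln k}\,(1-c/k)^t$. The bounded term $\Psi$ will pay for all cuts through classes, however deep the tree is. The other term measures progress. We claim that for every cell,
$$EV_t(C)\le F_t(G).\tag{7}$$

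For $t=0$ this holds because $G\le a_0\sqrt G$. Assume it for $t$. If $G\le F_{t+1}(G)$, it holds for $t+1$ by leaving $C$ whole.

Suppose then that $G>F_{t+1}(G)$. In particular $G>K$, so $C$ contains two different records. Write $F=F_t$. Since $G\Psi'(G)\le\alpha K\le\frac34\Psi(G)$ and $a_t/2\le\frac34a_{t+1}$, we have $GF'(G)\le\frac34F_{t+1}(G)$. Hence $F'(G)\le3/4$.

Let
$$B(x)=F(G)+F'(G)(x-G)-F(x)=\int_x^G\big(F'(y)-F'(G)\big)\,dy.$$
This function is nonnegative, and it is nonincreasing on $[0,G]$. By (6), the induction hypothesis and part 2 of Lemma 1,
$$\begin{aligned}EV_{t+1}(C)&\le F(G)+F'(G)(J-A)-EB(G')+W-J\\&\le F(G)-F'(G)A-EB(G')+6(1+1/\varepsilon)^{-\alpha}.\end{aligned}$$
It remains to show that
$$F'(G)A+EB(G')\ \ge\ \frac ck\,a_t\sqrt G+6(1+1/\varepsilon)^{-\alpha}.\tag{8}$$
Let $x_0=12k/\varepsilon$, so that $4x_0/K\le1/\varepsilon$.

*Case $G\le4x_0$.* Part 1 of Lemma 1 gives $A\ge G/(5000k)$. Since $G>K$,
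$$G\Psi'(G)\ge\tfrac12\alpha K(1+G/K)^{-\alpha}\ge\tfrac12\alpha K(1+1/\varepsilon)^{-\alpha}.$$
Therefore $F'(G)A\ge(c/k)a_t\sqrt G+c\alpha C_1(1+1/\varepsilon)^{-\alpha}$. This gives (8) when $C_1$ is large.

*Case $G>4x_0$.* By part 3 of Lemma 1, $G'\le x_0$ with probability at least $1/4$. So $EB(G')\ge B(x_0)/4$. The square-root term of $F$ contributes
$$a_t\frac{(\sqrt G-\sqrt{x_0})^2}{2\sqrt G}\ge\frac{a_t\sqrt G}{8}$$
to $B(x_0)$. For the other term put $y_0=1+x_0/K$. From $G>\max(K,4x_0)$ we get $1+G/K\ge1.6y_0$. So $\Psi$ contributes at least
$$\alpha K\int_{y_0}^{1.6y_0}\big(y^{-\alpha-1}-(1.6y_0)^{-\alpha-1}\big)\,dy=c'Ky_0^{-\alpha}\ge c'K(1+1/\varepsilon)^{-\alpha},$$
with an absolute constant $c'>0$. Again (8) holds when $C_1$ is large. This proves (7).

By (5) and (7), one repetition has expected cost at most
$$-OPT_k+2K+\ln k+n(\ln k)e^{-cr/k}$$
for every $k$. Its cost lies in $[0,n\ln b]$. By Markov's inequality, it is below its mean plus 1 with probability at least $1/(1+n\ln b)$. The repetitions and (1) give the stated bound. The running time follows from Lemma 1. ■

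The number of components does not depend on $N$, so the guarantee extends to unseen records.

**Corollary 1** *Let $P$ be any distribution of $X_1,\dots,X_n$, and let $k\ge2$. Using $n^{O(k)}\operatorname{poly}(b)$ independent samples and arithmetic operations, one can compute an LC model $q$ with $n^{O(k)}$ components such that, with probability at least $9/10$,*
$$KL(P\|q)\le\min_pKL(P\|p)+O(k),$$
*where $p$ ranges over the LC models with $k$ components.*

**Proof.** A probability vector with $s$ entries can be rounded so that its entries become positive multiples of $1/M$, each at least $1-s/M$ times its old value. Let $m=2^r\ge k$, with $r$ as in the last sentence of Theorem 1, and fix $\zeta\in(0,1]$. Round conditional probabilities with $M=\lceil4nb/\zeta\rceil$ and weights with $M=\lceil4m/\zeta\rceil$. This lowers every log-probability by at most $\zeta$.

There are $\exp(O(mnb\ln(mnb/\zeta)))$ rounded models with at most $m$ components. Their log-probabilities lie in an interval of length $n\ln\lceil4nb/\zeta\rceil$. Take $N=\operatorname{poly}(m,n,b,1/\zeta)$ samples. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every rounded model $q$ satisfies $|LL(q)-E_P\ln q|\le\zeta$.

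Run *SplitTree* with $\delta=0.05$ and round its output. Comparing it with the rounded best $k$-component model for $P$, we lose at most $4\zeta$ beyond the bound of Theorem 1. ■

## 3 Hardness Results

Randomised ETH states that no bounded-error algorithm decides 3-SAT with $\nu$ clauses in time $2^{o(\nu)}$ (see [16]).

**Theorem 2** *Assume randomised ETH, and fix $k\ge2$ and $\gamma\in(0,1)$. No algorithm running in time $\exp((\ln n)^{2-\gamma})$ can do the following. Given samples from an arbitrary distribution $P$ on $\{-1,1\}^n$, it lists the parameters of an LC model $q$, with any number of components, such that with probability at least $2/3$*
$$E_P\ln q\ \ge\ \max_pE_P\ln p-\frac{k-1}{10},$$
*where $p$ ranges over the LC models with $k$ components.*

We turn a formula into a distribution. If the formula is satisfiable, $k$ components improve substantially on the uniform distribution $U$. Otherwise even $e^\nu$ components gain almost nothing. Throughout, $k$ is fixed and $\nu\to\infty$.

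We use the following theorem of Harrow and Montanaro [15], which builds on [1]. It is the matrix form of their two-prover protocol for 3-SAT, which has proofs of $\ell\sqrt\nu\operatorname{polylog}\nu$ qubits, perfect completeness and soundness $2^{-\ell}$. We take $\ell=\lceil2(\log_2\nu)^2\rceil$.

**Fact 1** *Let $s=2^{-(\log_2\nu)^2}$. From a formula with $\nu$ clauses one can compute, in time $\operatorname{poly}(d)$, a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, where $\ln d\le\sqrt\nu\operatorname{polylog}\nu$. If the formula is satisfiable, $M$ fixes some unit product vector. Otherwise $\langle\psi,M\psi\rangle\le s^2$ for all unit product vectors $\psi$.*

Padding with zeros, we may assume $d\ge\max(\nu,1/s)$.

Let $\mathcal H_j(g)$ be the normalised Hermite tensor of order $j$ of a standard Gaussian vector $g$. Different orders are orthogonal, and $E\langle\mathcal H_j,S\rangle^2=|S|^2$ for symmetric tensors $S$. For a unit vector $a$, $\langle\mathcal H_j(g),a^{\otimes j}\rangle$ is the $j$th orthonormal Hermite polynomial of $\langle a,g\rangle$. We need two standard facts [17, Chapters 3 and 6].

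**Fact 2** *(i) For symmetric tensors $S,S'$ of orders $j,j'$,*
$$\langle\mathcal H_j,S\rangle\langle\mathcal H_{j'},S'\rangle=\sum_{l=0}^{\min(j,j')}c_{j,j',l}\,\langle\mathcal H_{j+j'-2l},S\otimes_lS'\rangle,$$
*where $\otimes_l$ contracts $l$ pairs of indices and the constants do not depend on the dimension.*

*(ii) If $f$ is a polynomial of degree at most $2R$ in Gaussian variables and $t\ge2$, then $\Pr(|f|>t\|f\|_2)\le\exp(-c_Rt^{1/R})$.*

**Lemma 2** *From the formula one can construct, in time $\operatorname{poly}(d)$, a polynomial map $\xi(g,h)\in\mathbb R^\Delta$ of two independent standard Gaussian vectors. It is linear in $h$, with $\nu\le\Delta\le d^{O(1)}$ and $E|\xi|^2\le\Delta$. For large $\nu$ it has the following properties.*

1. *If the formula is satisfiable, there is a variable $Z(g,h)$ with $k$ values, whose distribution depends only on $k$, such that $H(Z)\le0.001$ and $E\,|E[\xi\mid Z]|^2\ge0.99(k-1)/\pi$.*
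2. *Otherwise, for each unit vector $\theta$, we have $\operatorname{Var}(\langle\theta,\xi\rangle\mid g)\le1.2$ with probability at least $1-e^{-\nu^2}$.*

**Proof.** Choose disjoint intervals $I_1,\dots,I_{k-1}$ of equal Gaussian measure $\kappa\le0.001$. Take $\kappa$ so small that a distribution with $k-1$ masses $\kappa/2$ and one remaining mass has entropy at most $0.001$. The indicator of $I_z$ has variance $\kappa(1-\kappa)$. Choose $R=R(k)$ so that, for every $z$, the squares of its Hermite coefficients of degrees $1,\dots,R$ sum to at least $0.99\kappa$.

*Passing to real vectors.* Let $\mathcal E$ be the real space of Hermitian $d\times d$ matrices with the Frobenius inner product. On $\mathcal E\otimes\mathcal E$ define $\mathcal M(S)=MSM$. This is a positive semidefinite contraction.

If $M$ fixes $x\otimes y$, with $x,y$ unit vectors, then $\mathcal M$ fixes $a\otimes a'$, where $a=xx^*$ and $a'=yy^*$. If the formula is unsatisfiable, then for all $a,a'\in\mathcal E$,
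$$|\mathcal M(a\otimes a')|^2\le\operatorname{tr}\big(M(a^2\otimes a'^2)\big)\le s^2|a|^2|a'|^2.\tag{9}$$

*The construction.* For $1\le j\le R$ consider $\mathcal E^{\otimes j}\otimes\mathcal E$. Let $\mathcal M_i$ act as $\mathcal M$ on factor $i\le j$ and the last factor, and let $\bar{\mathcal M}$ be the average of these $j$ operators. Put $Q_j=\bar{\mathcal M}^t$ with $t=\lceil R/s^2\rceil$. This is a self-adjoint contraction that commutes with permutations of the first $j$ factors. Since $(I-\mathcal M_i)^2\preceq j(I-\bar{\mathcal M})$,
$$\|(I-\mathcal M_i)Q_j\|^2\le j\max_{0\le x\le1}x^{2t}(1-x)\le s^2.\tag{10}$$
With $g,h$ standard Gaussian in $\mathcal E$, define
$$\xi=\big(Q_j(\mathcal H_j(g)\otimes h)\big)_{j=1}^R.$$
Then $E\langle\theta,\xi\rangle^2\le|\theta|^2$ for all $\theta$, so $E|\xi|^2\le\Delta$.

*Part 1.* Let $Z=z$ if $\langle a,g\rangle\in I_z$ and $\langle a',h\rangle>0$. Let $Z=0$ if there is no such $z$. Each $z\ge1$ has probability $\kappa/2$.

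The operator $Q_j$ fixes the unit tensor $a^{\otimes j}\otimes a'$. The coordinate of $\xi$ along this tensor is therefore $\langle a',h\rangle$ times the $j$th Hermite polynomial of $\langle a,g\rangle$. The positive part of a standard Gaussian has mean $1/\sqrt{2\pi}$, so for $z\ge1$,
$$|E[\xi\,1_{Z=z}]|^2\ge0.99\kappa/(2\pi).$$
Divide by $\kappa/2$ and sum over $z$.

*Part 2.* We can write $\langle\theta,\xi\rangle=\langle f(g),h\rangle$, where $f(g)$ is the sum over $j$ of the contraction of $\mathcal H_j(g)$ with a tensor $T_j=Q_j\theta_j$. Here $\theta_j$ is the $j$th block of $\theta$, symmetrised in its first $j$ factors. The conditional variance is $|f(g)|^2$, and its mean is at most 1.

View $T_j$ as a matrix whose rows are indexed by a nonempty subset of the first $j$ factors, and whose columns are indexed by all the other factors. We claim that its operator norm is at most $2s$. Let $i$ be a row factor, and let $S$ and $S'$ be unit row and column tensors. Expanding in orthonormal bases of the factors on which $\mathcal M_i$ does not act, (9) gives $|\mathcal M_i(S\otimes S')|\le s$. With (10),
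$$|\langle T_j,S\otimes S'\rangle|\le|\mathcal M_i(S\otimes S')|+|(I-\mathcal M_i)T_j|\le2s.$$

Now expand $|f(g)|^2$ by Fact 2(i). Each term contracts some $T_j$ with some $T_{j'}$ along the last factor and $l$ other factors. In a nonconstant term, at least one of the two tensors keeps an uncontracted factor. That contraction is the product of a matrix of operator norm at most $2s$ and a matrix of Frobenius norm at most 1. Its Frobenius norm is thus at most $2s$.

So $|f|^2$ has standard deviation $O_R(s)$. By Fact 2(ii),
$$\Pr(|f|^2>1.2)\le\exp(-\Omega_R(s^{-1/R}))\le e^{-\nu^2},$$
because $1/s$ grows faster than every power of $\nu$. ■

We now encode $\xi$ in binary variables. Let $L=2\Delta^{20}$ and $n=\Delta L$. If $|\xi|\le\Delta^2$, let $y$ be $0.9\xi$ with each coordinate rounded to the nearest multiple of $2/\sqrt L$. Otherwise let $y=0$, which happens with probability at most $\Delta^{-3}$. In both cases $|y|\le\Delta^2$.

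Divide the $n$ variables into $\Delta$ blocks of length $L$. Given $y$, fill the blocks independently, choosing block $e$ uniformly among the strings in $\{-1,1\}^L$ with sum $\sqrt L\,y_e$. Call the resulting distribution $P$.

The proof below tolerates an extra error of norm $1/\sqrt L$ in $\xi$, outside an event of probability $e^{-\nu^2}$. So finite precision suffices, and we take $P$ to be the output distribution of a sampler running in time $\operatorname{poly}(n)$.

**Lemma 3** *For large $\nu$, if the formula is satisfiable, some $k$-component model $p$ has $E_P\ln(p/U)\ge(k-1)/8$. Otherwise $E_P\ln(q/U)\le o(1)$, uniformly over LC models $q$ with at most $e^\nu$ components.*

**Proof.** *The satisfiable case.* Let $p$ have the class probabilities of $Z$ and the marginals of the $X_i$ given $Z$. A variable in block $e$ has conditional mean $E[y_e\mid Z]/\sqrt L$. Keeping only component $Z$ and using Pinsker's inequality,
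$$E_P\ln(p/U)\ge\tfrac12\sum_iE\big(E[X_i\mid Z]\big)^2-H(Z)=\tfrac12E\,|E[y\mid Z]|^2-H(Z).$$
We have $E|y-0.9\xi|=O(1/\Delta)$, and the distribution of $Z$ is fixed. So the right side is at least
$$\frac{0.81\cdot0.99}{2\pi}(k-1)-0.001-o(1)\ge\frac{k-1}8.$$

*The unsatisfiable case.* Write $f_\theta$ for the product distribution with mean $\theta\in[-1,1]^n$. Call a component of $q$ *near* if $|\theta|^2\le\sqrt L$, and *far* otherwise.

For every component, $E_U\sqrt{f_\theta/U}\le e^{-|\theta|^2/8}$. So a far component has $f_\theta/U>1/\Delta$ on a set of $U$-measure at most $\sqrt\Delta\,e^{-\Delta^{10}/8}$. By Stirling's formula, under $U$ a block has sum $\sqrt L\,y_e$ with probability
$$\sqrt{2/(\pi L)}\,\exp\big(-y_e^2/2+O(L^{-1/2})\big).\tag{11}$$
Hence $P\le L^\Delta e^{\Delta^4}U$ pointwise. Outside an event of $P$-probability $e^{-\nu^2}$, all far components therefore have $f_\theta/U\le1/\Delta$.

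For a near component, let $\bar\theta_e$ be $L^{-1/2}$ times the sum of $\theta$ over block $e$. Then $|\bar\theta|\le|\theta|\le L^{1/4}$. We bound the probability under $f_\theta$ that block $e$ has sum $\sqrt L\,y_e$.

Tilt each variable in the block by $e^{\tau x_i}$, where $\tau=(y_e-\bar\theta_e)/\sqrt L$. By Hoeffding's lemma, the probability is at most $e^{-(y_e-\bar\theta_e)^2/2}$ times its value under the tilted distribution. Tilting moves each mean by at most $|\tau|$, so the tilted number of plus signs has variance $\sigma^2=\frac L4(1-O(L^{-1/2}))$. By Fourier inversion, each of its values has probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos t)}\,dt=\sqrt{2/(\pi L)}\,\big(1+O(L^{-1/2})\big).$$
Dividing by (11) and multiplying over the blocks gives
$$E[f_\theta(X)/U(X)\mid g,h]\le(1+o(1))\exp\big(\langle\bar\theta,y\rangle-|\bar\theta|^2/2\big).\tag{12}$$

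If $y$ was set to 0, the exponential is at most 1. Otherwise $\langle\bar\theta,y\rangle=0.9\langle\bar\theta,\xi\rangle+o(1)$.

Let $\mathcal G$ be the event that $\operatorname{Var}(\langle\bar\theta,\xi\rangle\mid g)\le1.2|\bar\theta|^2$ for all near components. It depends only on $g$, and by Lemma 2 it fails with probability at most $e^{\nu-\nu^2}$. Given $g$, the variable $\langle\bar\theta,\xi\rangle$ is a centred Gaussian. Since $0.81\cdot1.2<1$, (12) yields
$$E[1_{\mathcal G}\,f_\theta/U]\le(1+o(1))(1+\Delta^{-3})=1+o(1).$$

Let $\mathcal G'$ be the event that $\mathcal G$ holds and all far components have $f_\theta/U\le1/\Delta$. Averaging over components, $E[1_{\mathcal G'}\,q/U]\le1+o(1)$. Finally, $\ln x\le x-1$ and $\ln(q/U)\le n$ give
$$E_P\ln(q/U)\le E[1_{\mathcal G'}(q/U-1)]+n\,(1-\Pr(\mathcal G'))\le o(1).\qquad■$$

**Proof of Theorem 2.** Suppose such an algorithm exists, and run it on samples from $P$. Since $\ln n\le\sqrt\nu\operatorname{polylog}\nu$, this takes time $2^{o(\nu)}$. Its output $q$ therefore has $2^{o(\nu)}$ components. Let $q'=0.99q+0.01U$, which is an LC model with one more component.

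If the formula is satisfiable, then by Lemma 3, with probability at least $2/3$,
$$E_P\ln(q'/U)\ge(k-1)\left(\tfrac18-\tfrac1{10}\right)+\ln0.99>0.014.$$
If it is unsatisfiable, the same quantity is at most $o(1)$. The function $\ln(q'/U)$ takes values in $[-\ln100,n]$, so $O(n^2)$ fresh samples distinguish the two cases. This decides 3-SAT with bounded error in time $2^{o(\nu)}$, a contradiction. ■

The lower bound also has a form for given data sets. Under the same hypothesis and for fixed $k\ge2$, no polynomial-time algorithm whose output has at most $n^{O(1)}$ components can guarantee gap $(k-1)/11$ on every binary data set. The proof of Corollary 1, with a small $\zeta$, would turn it into an algorithm excluded by Theorem 2.

## 4 Discussion

For each fixed $k\ge2$ and under randomised ETH, the smallest out-of-sample gap that a polynomial-time learner of LC models can guarantee lies between $(k-1)/10$ and $O(k)$. Splitting on weighted pairwise dependence attains this order.

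It is easy to see that pairwise dependence alone can miss a gap of this size. Let $k$ be a power of two, and take the $k$ words of the binary simplex code of length $k-1$ as the data. The variables are pairwise independent, yet the one-component model has gap $(k-1)\ln2-\ln k$. Theorem 2 shows that in the worst case a gap of this order survives higher-order splits, merging and restarts, as long as the total time is polynomial.

These results have limits. *SplitTree* is not the algorithm of [19], and we prove nothing about that algorithm's trajectory. Our constants are large, so Theorem 1 is a statement about complexity and not a practical recommendation. On a small data set, one component per record does better. The theorem matters when $N$ is much larger than the number of components, as in Corollary 1. Missing values are covered only if they are treated as an additional state. Theorem 2 concerns learners that output an explicit LC model, and its distributions are not themselves $k$-class models.

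Two problems remain open. One is whether gap $O(k)$ can be reached with far fewer components, for example $f(k)\operatorname{poly}(n)$. The other is to find the best constant in front of $k$.

## References

- [1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. The power of unentanglement. *Theory of Computing*, 5:1–42, 2009.
- [2] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.
- [3] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.
- [4] D. Boley. Principal direction divisive partitioning. *Data Mining and Knowledge Discovery*, 2(4):325–344, 1998.
- [5] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.
- [6] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *COLT*, 2008.
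- [7] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.
- [8] F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. In *ICML*, 2019.
- [9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.
- [10] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.
- [11] J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5):1536–1564, 2008.
- [12] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. In *Advances in Neural Information Processing Systems 15*, pages 889–896, 2002.
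- [13] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.
- [14] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.
- [15] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 60(1), 2013.
- [16] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
- [17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [18] G. Karčiauskas. *Learning with Hidden Variables: A Parameter Reusing Approach for Tree-Structured Bayesian Networks*. PhD thesis, Aalborg University, 2005.
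- [19] G. Karčiauskas, F. V. Jensen, and T. Kočka. Parameter reusing in learning latent class models. In *International Symposium on Artificial Intelligence and Mathematics*, 2004.
- [20] P. F. Lazarsfeld and N. W. Henry. *Latent Structure Analysis*. Houghton Mifflin, 1968.
- [21] J. Q. Li and A. R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems 12*, 2000.
- [22] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.
- [23] D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 33(1):177–193, 2005.
- [24] C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research*, 18, 2018.
- [25] N. Ueda, R. Nakano, Z. Ghahramani, and G. E. Hinton. SMEM algorithm for mixture models. *Neural Computation*, 12(9):2109–2128, 2000.
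- [26] M. van den Bergh, V. D. Schmittmann, and J. K. Vermunt. Building latent class trees, with an application to a study of social capital. *Methodology*, 13, 2017.
- [27] J. J. Verbeek, N. Vlassis, and B. Kröse. Efficient greedy learning of Gaussian mixture models. *Neural Computation*, 15(2):469–485, 2003.
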